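# On the Worst-Case Mixing Time of the Diaconis–Gangolli Chain for Binary Tables with Structural Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diaconis–Gangolli chain samples contingency tables by changing one $2\times2$ submatrix at a time. It mixes rapidly when all cell bounds equal 1. Bezáková, Bhatnagar and Randall showed that if up to three quarters of the bounds in each row and column are 0, it can connect the state space and still need exponential time. We show that five zero bounds per row and column are enough. More generally, consider $n\times n$ instances with cell bounds 0 or 1, at most $\Delta$ zero bounds in each row and column, and a connected state space. For large $n$ and all $5\le\Delta\le n$, we prove that the largest mixing time of such an instance is $2^{\Theta(\Delta n)}$. We also give connected instances with mixing time $2^{\Omega(n^2)}$ that are both dense and regular.

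## 1 Introduction

An instance of the cell-bounded contingency table problem consists of row sums $r_1,\dots,r_m$, column sums $c_1,\dots,c_n$ and cell bounds $b_{ij}$. The task is to sample uniformly from the integer matrices $T$ with these sums and with $0\le T_{ij}\le b_{ij}$. Throughout this paper every bound is 0 or 1, and a cell with bound 0 is called a *structural zero*.

Such tables can be sampled almost uniformly in polynomial time through a reduction to perfect matchings [9]. A much simpler method is the Markov chain of Diaconis and Gangolli [4], which modifies a random $2\times2$ submatrix. In the absence of structural zeros, Kannan, Tetali and Vempala [11] proved rapid mixing for regular sums, and Fu, Qin and Wang [7] recently proved it for all sums. With structural zeros and all sums equal to 1, the tables are the perfect matchings of a bipartite graph. Rapid mixing is then known for monotone graphs, by Dyer, Jerrum and Müller [5], and for graphs of minimum degree greater than $2n/3$, by Kang and Legrand-Duchesne [10].

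In general, structural zeros can disconnect the state space. Bezáková, Bhatnagar and Randall [2] showed that connected instances can also be slow. Their main example is $n\times n$, has at least $n/4$ non-zero bounds in each row and column, and has mixing time $2^{\Omega(n)}$. A second, sparse example has all sums equal to 1. Simply exponential lower bounds are also known for matchings in biconvex graphs (see [5]) and for 2-orientations of quadrangulations [6].

These results leave a wide gap between the rapid case with no zeros and the slow case with about $3n/4$ zeros per row. They also leave open how slow a connected instance can be. Let $\tau^*(n,\Delta)$ be the largest mixing time of a connected $n\times n$ instance with at most $\Delta$ structural zeros in each row and column. We prove that there are absolute constants $a,a'>0$ such that, for all large $n$,
$$2^{a\Delta n}\le\tau^*(n,\Delta)\le2^{a'\Delta n}\qquad\text{whenever }5\le\Delta\le n.$$
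Thus the density $n/4$ in [2] can be raised to $n-5$ (Theorem 2). At any fixed density $(1-\varepsilon)n$, the exponent can be raised from order $n$ to order $n^2$ (Theorem 3), even if all row and column sums are equal (Theorem 4). These exponents are optimal up to constant factors (Theorem 5). For $1\le\Delta\le4$ we prove only the upper bound.

As in [2], the lower bounds come from sets of small conductance. Ours consist of flows that use only short edges of a nearly complete network. For large $\Delta$, the flow can escape only after driving a binary counter through many steps. Related ideas appear in Wrochna's use of local rewriting on graphs of bounded bandwidth [15], and in the doubling rules that slow down the dynamics studied in [1]. The upper bound combines the pairing method for canonical paths [3,8] with a count of the tables in which short cycles may be hard to reverse.

## 2 Preliminaries

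Let $G$ be the bipartite graph on the rows and columns that has an edge $ij$ whenever $b_{ij}=1$. A table $T$ orients this edge as $i\to j$ if $T_{ij}=1$, and as $j\to i$ otherwise. The state space $\Omega$ is then the set of orientations of $G$ with prescribed outdegrees $d(v)$.

We write $X^A$ for the orientation $X$ with the edges of $A$ reversed, and $X\oplus Y$ for the set of edges on which $X$ and $Y$ differ. For $X,Y\in\Omega$, this set is an edge-disjoint union of directed cycles of $X$. Paths and cycles are simple, while trails may repeat vertices.

**The Diaconis–Gangolli (DG) chain.** With probability $1/2$ the chain stays put. Otherwise it picks two rows, two columns and a sign uniformly at random. It adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the chosen submatrix if the result is a valid table.

A move therefore reverses a directed 4-cycle. We call it a *switch*. Each switch has probability $p=1/(m(m-1)n(n-1))$. The *mixing time* $\tau$ is the least number of steps after which the chain is within total variation distance $1/4$ of uniform from every start.

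For $S\subset\Omega$, let $\partial S$ be the set of switches between $S$ and its complement. The *conductance* $\Phi$ is the minimum of $p|\partial S|/|S|$ over all $S$ with $0<|S|\le|\Omega|/2$.

**Theorem 1 ([12,14]; see [13]).** *A lazy, symmetric, irreducible chain on $\Omega$ with conductance $\Phi$ and spectral gap $\gamma$ satisfies $\gamma\ge\Phi^2/2$ and*
$$\frac1{4\Phi}\le\tau\le\left\lceil\gamma^{-1}\ln(4|\Omega|)\right\rceil.$$

All our lower bounds use only the consequence
$$\tau\ge\frac{\min(|S|,|\Omega\setminus S|)}{4|\partial S|}.\tag{1}$$
This bound is unaffected by *padding*, that is, by adding rows and columns whose bounds are 1 and whose sums force all their entries to be 1. Padding creates no zeros. We use it to reach size $n\times n$ and to make all sums positive.

The following observation is standard.

**Lemma 1.** *Let $C$ be a directed cycle of $X$.*

*(a) If a chord cuts $C$ into two cycles, then $X^C$ is obtained by reversing them in a suitable order, each being directed when it is reversed.*

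*(b) Suppose a vertex $w$ of $C$, called a pivot, is adjacent to all vertices of $C$ on the other side. Then switches using only edges of $C$ and chords at $w$ lead from $X$ to $X^C$.*

*Proof.* One of the two cycles is directed. Reversing it makes the other directed, and reversing that one restores the chord. Part (b) follows by induction, using chords at $w$. ∎

## 3 Slow Mixing with Few Structural Zeros

We describe our instances by flows. A *network* is an oriented bipartite graph $H$ with vertices arranged in layers $0,\dots,M$, where $M\ge4$ and no edge points to an earlier layer. The *span* of two vertices is the distance between their layers. We require the following.

- The first and last layers are single vertices $s$ and $t$, on opposite sides.
- Every row–column pair of span at least 4 is an edge. These edges are called *long*.
- Edges of span 0 occur only in layers $4,\dots,M-4$.

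A *flow* is a set $F$ of edges, said to be *used*, whose outdegree minus indegree is $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. It is an edge-disjoint union of an $s$–$t$ path and of cycles inside layers. The map $F\mapsto H^F$ is a bijection from flows to the tables of an instance. The structural zeros are the non-adjacent row–column pairs.

**Lemma 2.** *Any two flows that each use a long edge are connected by switches.*

*Proof.* Suppose the path of a flow contains a long edge and is not the single edge $st$. It then has three consecutive edges, one of them long. The ends of this subpath are joined by an unused long edge, and exchanging the subpath for that edge is a switch. Repeating this, we reach a flow that uses $st$.

Two flows that use $st$ differ only inside layers. So it suffices, for such a flow $F$, to reverse a directed cycle $C$ of $H^F$ lying in one layer. Choose an arc $x\to y$ of $C$ with $x$ on the same side as $t$, and reverse $s\to x\to y\to t\to s$. Now $x\to s\to t\to y$, followed by the rest of $C$, is a directed cycle with pivot $s$. Reverse it by Lemma 1(b). The net effect is to reverse $C$. ∎

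Call a flow *tight* if all its edges have span at most 1. If $F$ is tight, each arc of $H^F$ goes back by at most one layer. Hence a switch can destroy tightness only by exchanging three consecutive used edges for an edge of span 3.

### 3.1 Almost Complete Instances

**Theorem 2.** *For every sufficiently large $n$ there is an $n\times n$ instance such that*

*(i) all cell bounds are 0 or 1,*

*(ii) the DG chain is irreducible,*

*(iii) each row and column has at most five structural zeros, and*

*(iv) $\tau\ge2^{n/6}$.*

*Proof.* Let $M$ be large and odd. Layer $i$ contains an *upper* vertex $u_i$ if $0\le i\le M-3$, and a *lower* vertex $v_i$ if $1\le i\le M$. It contains a second lower vertex if $i$ is one of the $g=\lfloor(M-3)/5\rfloor$ multiples of 5 in $[1,M-3]$. Even layers consist of rows and odd layers of columns. Join all row–column pairs, except for

1. a lower vertex in layer $i$ and $u_{i+1}$;
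2. $u_i$ and any vertex in layer $i+3$, other than the pair $u_{M-3}v_M$;
3. two lower vertices of span 3.

The non-neighbors of $u_i$ are among $u_{i-3}$, $u_{i+3}$ and the lower vertices of layers $i-1$ and $i+3$. The non-neighbors of a lower vertex in layer $i$ are among $u_{i-3}$, $u_{i+1}$ and the lower vertices of layers $i-3$ and $i+3$. Two layers at distance 4 or 6 have at most three lower vertices together. This proves (iii).

Here every flow is a path. Let $S$ be the set of tight paths. Each starts with $u_0,\dots,u_i$ for some $i\le M-3$ and continues through lower vertices. If $i<M-3$, a switch replaces its first lower vertex by $u_{i+1}$. So every tight path is connected to
$$u_0,\dots,u_{M-3},v_{M-2},v_{M-1},v_M.$$
This path can leave $S$ by using the edge $u_{M-3}v_M$. By rules 2 and 3, no other edge of span 3 has both ends on a tight path. Thus $|\partial S|=1$.

A path outside $S$ has an edge of span at least 3. If it has no long edge, then three consecutive edges including that one can be exchanged for a long edge. Lemma 2 now gives (ii).

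There are $2^g$ tight paths that use only lower vertices after $s$. Another $2^g$ paths jump from $s$ to a lower vertex of layer 5 and then visit a lower vertex in every later layer. By (1), $\tau\ge2^{g-2}$.

Each side has at most $1.1M+2$ vertices. Take the largest odd $M$ with $1.1M+2\le n-1$, and pad. Then $g=2n/11-O(1)$, which gives (iv). ∎

### 3.2 Instances of Every Density

To enlarge the exponent, we let the flow wind many times around dense cyclic layers. A counter records the total winding.

**Theorem 3.** *There is a constant $a>0$ such that, for every sufficiently large $n$ and every $5\le\Delta\le n$, there is an $n\times n$ instance such that*

*(i) all cell bounds are 0 or 1,*

*(ii) the DG chain is irreducible,*

*(iii) each row and column has at most $\Delta$ structural zeros, and*

*(iv) $\tau\ge2^{a\Delta n}$.*

*Proof.* Let $q=256$, and let $k\ge2$ and $\lambda\ge1$ be powers of two, to be chosen at the end. Define $L$, $h$ and $K$ by
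$$L=(q+4)\lambda,\qquad2^h=q\lambda k^2,\qquad K=Lqk^2=(q+4)2^h.$$

We use two building blocks. A *spool* has, for each *angle* $x\in\mathbb Z_q$, a set $V_x$ of $k$ rows and a set $U_x$ of $k$ columns. It has all edges from $V_x$ to $U_x$ and from $U_x$ to $V_{x+1}$. A *ring* has one vertex of each angle, all on the same side.

The layers of the network are, in order:

- four single vertices of angle 0, forming a path that starts at the row $s$;
- spools $B_1,\dots,B_L$;
- rings $R_1,\dots,R_{h+1}$;
- four or five single vertices, forming a path $z_1,z_2,\dots$ that ends at the column $t$.

The ring $R_1$ consists of rows, and sides alternate from there on. Write $R_0$ for the set of columns of $B_L$. Besides the long edges, add edges

1. from the vertex of layer 3 to the set $V_0$ of $B_1$;
2. from $U_x$ in $B_i$ to $V_x\cup V_{x+1}$ in $B_{i+1}$;
3. from angle $x$ in $R_{j-1}$ to angle $y$ in $R_j$, whenever $(2y-x)\bmod q\in\{0,1,2\}$;
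4. from all of $R_{h+1}$ to $z_1$;
5. from the vertex of angle 0 in $R_h$ to $z_2$.

The last one, the *release edge*, is the only edge of span 3. Every vertex has at most $7qk$ non-neighbors on the other side.

A tight flow uses exactly one edge between any two consecutive layers. It enters each spool at a row and exits at a column. Each used edge before the exit of $B_L$ increases the angle by 0 or 1, and we call this increment its *twist*.

Let $w_i$ be the total twist used inside $B_i$, and let $\epsilon_i$ be the twist of the used edge from $B_i$ to $B_{i+1}$. Exactly $2w_i+1$ of the $2qk^2$ edges of $B_i$ are used. Let $x_0$ be the angle of the exit of $B_L$. For $j\ge1$, let $x_j$ be the angle visited in $R_j$, and put $e_j=(2x_j-x_{j-1})\bmod q$. We obtain a list
$$w_1,\epsilon_1,w_2,\dots,\epsilon_{L-1},w_L,e_1,\dots,e_{h+1},$$
with ranges $0\le w_i\le qk^2-1$, $0\le\epsilon_i\le1$ and $0\le e_j\le2$. Put
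$$W=\sum_iw_i+\sum_i\epsilon_i,\qquad Q=W+\sum_{j=1}^h2^{j-1}e_j.$$
Then $0\le W\le K-1$ and $0\le Q-W<2^{h+1}$. Flow conservation gives $x_0\equiv W\pmod q$.

**Claim 1.** *The following operations and their inverses can be performed by switches between tight flows, provided all entries stay in range.*

*(a) Move one unit from some $w_i$ or $\epsilon_i$ to the next entry, keeping $x_1,\dots,x_{h+1}$ fixed.*

*(b) Decrease some $x_j$ with $j\ge1$ by 1, so that $e_j$ drops by 2 and $e_{j+1}$, if present, grows by 1.*

*Proof.* Operation (b) and its inverse are single switches.

For (a), let $A$ be a set of more than one edge of a spool, carrying one unit from $\alpha$ to a vertex $\beta$ on the other side. We show that after at most one switch inside the spool, $A$ contains a 2-edge path ending at $\beta$. This is immediate unless $\alpha\beta$ is the only edge of $A$ at $\alpha$. In that case $A$ also contains a cycle, which must go around the spool. The cycle has a subpath $y'\to y\to y''$ with $y$ in the same set $V_x$ or $U_x$ as $\alpha$. If $y''=\beta$ we are done. Otherwise exchange this subpath for $y'\to\alpha\to y''$, and take $y'\to\alpha\to\beta$. Symmetrically, we can arrange a 2-edge path starting at $\alpha$. These switches preserve $|A|$.

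The used edges of $B_i$ carry one unit from its entrance to its exit, and the unused edges carry one unit back. Let $\xi\sigma$ be the used edge leaving $B_i$.

- If $w_i>0$, arrange a used path $\xi'\to y\to\xi$. Exchange $\xi'\to y\to\xi\to\sigma$ for $\xi'\sigma$.
- If $w_i<qk^2-1$, arrange an unused path $\xi\to y\to\xi'$. Exchange $\xi\sigma$ for $\xi\to y\to\xi'\to\sigma$.

These switches move a unit from $w_i$ to the next entry, or back. The edge $\xi'\sigma$ exists whenever the new value of that entry is in range. The same two exchanges at the entrance of $B_{i+1}$ move a unit between $w_{i+1}$ and $\epsilon_i$. ∎

We now prove (ii). Suppose a tight flow has $W>0$. Take the last entry of the list that is either a positive $w_i$ or $\epsilon_i$, or an $e_j$ equal to 2. The next entry, if any, is below its maximum. So an operation of Claim 1 applies, and it decreases the list lexicographically. Repeating this, we reach $W=0$. In the same way, the inverse operations lead to $W=K-1$.

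Between these two flows, $Q$ changes by at least $K-2^{h+1}>q2^h$. The only operations that change $Q$ or $x_h$ change the pair $(Q,x_h)$ by $\pm(2^h,1)$. Hence $x_h=0$ at some point. There, one switch introduces the release edge. A second exchanges it, together with $z_2z_3$ and $z_3z_4$, for a long edge. That second switch is available in every flow that uses the release edge and no long edge. Lemma 2 gives (ii).

**Claim 2.** *Every switch between tight flows preserves $I=(Q-2^hx_h)\bmod q2^h$.*

*Proof.* Write $\delta$ for the change in a quantity. Suppose first that $x_1,\dots,x_h$ are unchanged. Then $\delta Q=\delta W+\delta e_1$. This is divisible by $q$, because $x_0\equiv W$, and has absolute value at most 6. So it is zero.

Suppose instead that some $x_j$ with $1\le j\le h$ changes. This accounts for all four edges of the switch, so nothing else moves. Modulo $q$ we have $\delta e_j\equiv2\delta x_j$ and $\delta e_{j+1}\equiv-\delta x_j$. Since $|\delta e_j+2\delta e_{j+1}|\le6$, it follows that $\delta e_j=-2\delta e_{j+1}$. If $j<h$, then $\delta Q=0$. If $j=h$, then $\delta I\equiv-2^h(\delta e_{h+1}+\delta x_h)\equiv0$ modulo $q2^h$. ∎

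Let $S$ be the set of tight flows with $I=2^{h+1}$. We first show that $S$ and its complement are large.

Split every $V_x$ and $U_x$ into pairs. This divides the $2K$ spool edges into $K/2$ copies of $K_{2,2}$. In each spool, use three fixed edges of one copy between $V_0$ and $U_0$. In every other copy, use either perfect matching. Join the spools by edges of twist 0. This gives $2^{K/2-L}$ choices, all with $W=K/2$ and $x_0=0$.

Set $x_1=\dots=x_{h-1}=0$. Taking $(x_h,x_{h+1})=(q/2,q/4)$ gives a flow in $S$, and taking $(0,0)$ gives a flow outside $S$. Thus
$$\min(|S|,|\Omega\setminus S|)\ge2^{K/2-L}.$$

By Claim 2, a switch that leaves $S$ must introduce the release edge. So $|\partial S|$ is the number of flows in $S$ with $x_h=0$. For these flows $Q\in\{2^{h+1},(q+2)2^h\}$, and hence $W\le2^{h+1}$ or $W\ge q2^h$.

The number of used spool edges is within $L$ of $2W$, and $L\le2^h$. So either the used or the unused spool edges number at most $9\cdot2^h<2K/50$. The binary entropy of $1/50$ is less than $1/7$. There are therefore at most $2\cdot2^{2K/7}$ choices for the used spool edges. These determine all entrances and exits, and leave at most $4^{h+1}\le K^2$ choices in the rings. Since $L\le K/1024$, inequality (1) gives
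$$\tau\ge\frac{2^{K/2-L}}{8K^2\,2^{2K/7}}\ge\frac{2^{K/5}}{8K^2}.$$

It remains to choose the parameters. Put $\Delta_0=4q(q+4)$. If $\Delta<2\Delta_0$, the result follows from Theorem 2. Otherwise take the largest powers of two with $k\le\Delta/\Delta_0$ and then $\lambda\le n/(\Delta_0k)$. Then $7qk\le\Delta$, each side has at most $2Lqk\le n/2$ vertices, and $K\ge\Delta n/(16\Delta_0)$. Padding completes the proof. ∎

### 3.3 Dense Regular Instances

Density and regularity are treated by separate examples in [2]. We can impose both at once, although by [10] the common sum cannot be 1 at densities above $2/3$.

**Theorem 4.** *For every $0<\varepsilon\le1/3$ and every sufficiently large $n$ there is an $n\times n$ instance such that*

*(i) all cell bounds are 0 or 1,*

*(ii) the DG chain is irreducible,*

*(iii) all row and column sums are equal, and each row and column has at most $\varepsilon n$ structural zeros, and*

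*(iv) $\tau\ge2^{a\lfloor\varepsilon n\rfloor^2}$.*

*Proof.* Let $k=\lfloor\varepsilon n\rfloor$ and take the $k\times k$ instance of Theorem 3 with $\Delta=k$. Let $Z$ be the indicator matrix of its zeros, $T$ one of its tables, and $J$ the all-ones matrix. Let $R$ be a 0/1 circulant of order $n-2k$ with $k$ ones per row. Set all sums to $n-k$, and place structural zeros at the ones of
$$\begin{pmatrix}Z&T&0\\T&J-T&0\\0&0&R\end{pmatrix}.$$
Every row and column has at most $k$ zeros. The last $n-k$ rows and columns have exactly $k$, so their other entries are forced to be 1. The sums left for the first block are those of $T$. The tables and switches are therefore those of the original instance, and (1) gives the same bound. ∎

## 4 A Matching Upper Bound

**Theorem 5.** *Suppose an $m\times n$ instance has cell bounds 0 or 1 and at most $\Delta$ structural zeros in each row and column, where $\Delta\ge1$. If the DG chain is irreducible, then $\tau\le2^{O(\Delta(m+n))}$, with an absolute implied constant.*

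Put $N=m+n$ and $\Lambda=2^{\Delta N}$. Note that $2^{O(N)}$, $N^{O(\Delta)}$ and $O(\Delta)^N$ are all at most $\Lambda^{O(1)}$.

Reversing directed cycles preserves strong components. So all tables have the same strong components and agree on the edges between them. The graph of switches is the Cartesian product of the corresponding graphs for the components. If every switch keeps probability $p$, the spectral gap is the least gap of a nontrivial factor. Each factor is connected and inherits the bound $\Delta$.

We have $p\ge N^{-4}$ and $|\Omega|\le2^{N^2}$. By Theorem 1, it therefore suffices to prove
$$|\partial S|\ge\Lambda^{-O(1)}|S|\qquad\text{whenever }0<|S|\le|\Omega|/2,\tag{2}$$
under the assumption that all tables are strongly connected. We assume this from now on.

### 4.1 Moves Along Shortest Paths

A *near-table* is obtained from a table by reversing a directed trail, possibly empty. Its outdegrees differ from $d$ by at most 1. Let $\mathcal P$ be the set of paths, including trivial ones, that are shortest directed paths between their ends in some near-table.

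**Lemma 3.** $|\mathcal P|\le\Lambda^{O(1)}$.

*Proof.* Let $v_0,v_1,\dots$ be such a path, and let $j=i+2l$ with $l\ge2$. Consider the out-neighbors of $v_i$ together with the $l-2$ vertices $v_{i+3},v_{i+5},\dots,v_{j-3}$. Because the path is shortest, these vertices are distinct and none has an arc to $v_j$. So all but $\Delta$ of them are out-neighbors of $v_j$, which gives
$$d(v_j)\ge d(v_i)+l-\Delta-4.$$
Consequently, among the vertices of the path on one side, the position of a vertex along the path is within $\Delta+4$ of its position when sorted by $d$. Choosing the vertex set, the starting side and these displacements gives $|\mathcal P|\le2^{N+1}(2\Delta+9)^N$. ∎

Let $\mathcal D$ be the family of all subsets of sets $P\cup P'\cup\{e\}$, where $P,P'\in\mathcal P$ and $e$ is an edge. It has at most $\Lambda^{O(1)}$ members, each with at most $2N$ edges. The next lemma uses the pairing argument of [3,8].

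**Lemma 4.** *If $|S|\le|\Omega|/2$, then for at least $\Lambda^{-O(1)}|S|$ tables $X\in S$ there is a table $X'\notin S$ with $X\oplus X'\in\mathcal D$.*

*Proof.* If a near-table $Z$ arises by reversing a trail from $u$ to $v$, then reversing a shortest path from $v$ to $u$ in $Z$ gives a table. Fix such a table $\rho(Z)$ for each $Z$, with $\rho$ the identity on $\Omega$. The map $\rho$ is at most $|\mathcal P|$-to-one.

Let $Y\in S$ and $Y'\in\Omega\setminus S$, and let $2h_v$ be the degree of $v$ in $Y\oplus Y'$. A *pairing* matches, at each vertex, the edges of $Y\oplus Y'$ that enter it in $Y$ with those that leave it. Give each pairing weight $1/\prod_vh_v!$. The total weight over all $Y$ and $Y'$ is then $|S||\Omega\setminus S|$.

A pairing splits $Y\oplus Y'$ into closed directed trails. Using a fixed order on the edges, sort the trails by their least edges and start each trail at that edge. Reversing the edges one at a time gives near-tables $Y=Z_0,Z_1,\dots,Y'$. Reversing the same edges in $Y'$ gives near-tables $Z'_0,Z'_1,\dots$. Take the first $l$ with $\rho(Z_{l+1})\notin S$. Then $X=\rho(Z_l)$ has the required property. Assign the weight of the pairing to $(Z_l,Z'_l)$.

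We claim that each pair $(Z,Z')$ receives weight at most $N^{O(1)}$. It determines $Y\oplus Y'=Z\oplus Z'$, and hence the numbers $h_v$. All but at most two of the matched pairs consist of an entering and a leaving edge in $Z$. So at most $N^{O(1)}\prod_vh_v!$ pairings are possible. The pairing, the index $l$ and the direction of the current trail determine which edges have been reversed, and hence $Y$ and $Y'$. This proves the claim.

Finally, each $X$ arises from at most $|\mathcal P|^2|\Omega|$ pairs $(Z,Z')$, while the total weight is at least $|S||\Omega|/2$. ∎

### 4.2 Narrow Tables

Let $D=21\Delta$. A *bundle* in a table consists of

- a directed path of length 1 or 2 from a vertex $\beta$ to a vertex $\alpha$, called the *return path*, and
- $D$ directed paths of length 2 or 3 from $\alpha$ to $\beta$, called *ears*.

All these paths are internally disjoint, and each ear has exactly one column in its interior. A table is *narrow* if some set of at most $2\Delta+4$ vertices meets every bundle.

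**Lemma 5.** *There are at most $\Lambda^{O(1)}$ narrow tables.*

*Proof.* There are at most $\Lambda^{O(1)}$ ways to choose that vertex set and orient the edges meeting it. Delete it. It remains to count orientations with known outdegrees $d'$ and no bundle.

For rows $i,i'$, let $f(i,i')$ be the number of columns $j$ with $i\to j\to i'$. Then $f(i,i')-f(i',i)$ is within $\Delta$ of $d'(i)-d'(i')$. As there is no bundle, $f(i,i')\ge1$ implies $f(i',i)<D$. With $E=D+\Delta$, we obtain
$$f(i,i')\ge1\ \Longrightarrow\ d'(i')<d'(i)+E,\qquad\text{and}\qquad f(i,i')\le|d'(i)-d'(i')|+E.\tag{3}$$

Give row $i$ the *class* $\lfloor d'(i)/E\rfloor$. The edges at a column of indegree 0 are already known. The *class* of any other column is the least class of an in-neighbor. A column of class $\kappa$ points to all its neighbors of class below $\kappa$. By (3), all its neighbors of class at least $\kappa+2$ point to it.

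Let $n_\kappa$ be the number of rows of class at least $\kappa$. The indegree of a column of class $\kappa$ lies between $n_{\kappa+2}-\Delta$ and $n_\kappa$. If $\kappa<\kappa'$ are both possible for a given column, then at most $\Delta$ rows have classes in $[\kappa+2,\kappa')$. Since the class of a column is the class of some row, it has at most $\Delta+3$ possible values.

Fix all column classes, in at most $(\Delta+3)^N$ ways. The undetermined edges now lie in blocks $I\times J$, where $J$ is the set of columns of class $\kappa$ and $I$ is the set of rows of class $\kappa$ or $\kappa+1$. Fix such a block and a row $i_0\in I$. By (3), $f(i,i_0)\le3E$ and $f(i_0,i)\le3E$ for all $i\in I$.

Consider the arcs $i\to j$ of the block for which $j\to i_0$. Suppose that $8E$ of them, $i_l\to j_l$ for $1\le l\le8E$, are vertex-disjoint. Each of these rows has at most $3E$ out-neighbors among these columns. So some $j_l$ has at most $3E$ in-neighbors among these rows. For all but $6E+2\Delta$ indices $l'$ we then have
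$$j_l\to i_{l'}\to j_{l'}\to i_l.$$
This gives a bundle with return path $i_l\to j_l$, a contradiction. Hence the at most $16E$ ends of a maximal matching cover all the arcs considered. The same holds for the arcs $j\to i$ with $i_0\to j$.

Take these two covers together with $i_0$ and its non-neighbors in $J$. This is a set of $O(\Delta)$ vertices, and every edge $ij$ of the block that avoids it is oriented like $i_0j$. So the block has at most $2^{O(\Delta(|I|+|J|))}$ possible orientations. The sum of $|I|+|J|$ over all blocks is at most $2N$, and the lemma follows. ∎

### 4.3 Reversing Short Cycles

The ears of a bundle supply pivots, even for a cycle that lies far from the bundle.

**Lemma 6.** *Let $C$ be a directed cycle of length $2k\le2\Delta+4$ in a table $X$. There is a sequence of switches from $X$ that ends at $X^C$ or at a narrow table. Each table in the sequence differs from $X$ only on $C$, on one path of $\mathcal P$, and on at most $2k+13$ other edges. The path and these edges may depend on the table.*

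*Proof.* We use induction on $k$, the case $k=2$ being a single switch. We may assume that $X$ is not narrow, so it has a bundle disjoint from $C$. Fix $\min(k,5)$ rows of $C$. Discard the at most $5\Delta$ ears whose interior column is non-adjacent to one of them.

*Case 1: the column $w$ of some remaining ear has an in-neighbor $u$ and an out-neighbor $u'$ on $C$.*

The path $u\to w\to u'$ cuts $C$ into two cycles. As in Lemma 1(a), reversing them in turn gives $X^C$. If $k\le5$, then $w$ is a pivot for both, and we are done.

If $k>5$, then $w$ has at least three in-neighbors or at least three out-neighbors on $C$. So we can choose $u$ and $u'$ not to be consecutive rows of $C$. Both cycles then have length at most $2k-2$. Apply induction to each, counting the two edges at $w$ among the other edges.

*Case 2: for each remaining ear, all edges between its column and $C$ point the same way.*

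At least $8\Delta$ ears share a direction. Keep only these, and let $\Theta$ be the set of vertices on them and on the return path. The two directions are symmetric under reversal of all arcs, so assume that the edges point from $C$ to the ears.

By strong connectivity there is a shortest directed path $P=(v_0,\dots,v_\ell)$ from $\Theta$ to $C$, and $P\in\mathcal P$. Fix a row $u^*\ne v_\ell$ of $C$. Let $\Gamma$ be the directed path that goes from $\beta$ to $v_0$ inside the bundle, then along $P$, and then along $C$ to $u^*$. Its first part has length at most 4 and meets the interior of at most one ear. Set that ear aside.

List in order the rows $u_1,\dots,u_g=u^*$ of $\Gamma$ that lie on $C$ or among $v_2,\dots,v_\ell$. They are consecutive rows of $\Gamma$, and $u_1$ is reached within 7 steps. Each $u_i$ points to every column of a kept ear that is adjacent to it. For rows on $C$ this is our assumption, and for the others it follows from the minimality of $P$. Put $u_0=u_1$.

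We choose ear columns $w_g,w_{g-1},\dots,w_0$, in this order. Let $w_g$ be adjacent to $u^*$. For $i<g$, let $w_i\ne w_{i+1}$ be adjacent to $u_i$, to $u_{i+1}$, and to the row that follows $w_{i+1}$ on its ear. Also require $w_0$ to be adjacent to all rows of $\Gamma$ up to $u_1$. Each choice imposes at most five adjacencies, so it excludes at most $5\Delta+1$ of the at least $8\Delta-1$ available ears.

Let $C_i$ be the directed cycle that follows $\Gamma$ from $\beta$ to $u_i$, steps to $w_i$, and returns to $\beta$ along the ear. The cycle $C_0$ has length at most 10 and pivot $w_0$.

The tables $X^{C_i}$ and $X^{C_{i+1}}$ differ on a directed cycle of length at most 8. It runs from $u_i$ along $\Gamma$ to $u_{i+1}$, through $w_{i+1}$ to $\beta$, and back through $w_i$. It has pivot $w_i$. Lemma 1(b) therefore connects
$$X,\ X^{C_0},\ X^{C_1},\ \dots,\ X^{C_g}.$$
Outside $C\cup P$, each table on the way differs from $X$ on at most four edges of $\Gamma$, six edges on the two routes back to $\beta$, and three chords.

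Now repeat this construction from $X^C$, with the same bundle and the same $P$, $u^*$ and $w_g$. All arcs outside $C$ are unchanged, and $\Gamma$ now goes the other way around $C$. The final table is again $X^{C_g}$. Joining the two sequences connects $X$ to $X^C$. ∎

*Proof of Theorem 5.* We prove (2). For each $X$ given by Lemma 4, fix a corresponding $X'$. Split $X\oplus X'$ into edge-disjoint directed cycles, and cut each repeatedly along chords until only chordless cycles remain. Make these choices depend only on the set $X\oplus X'$ and its orientation.

Let $A$ consist of $X\oplus X'$ and the chords used. Then $|A|\le4N$, and there are at most $\Lambda^{O(1)}$ possibilities for $A$ in total. By Lemma 1(a), we can pass from $X$ to $X'$ by reversing chordless directed cycles contained in $A$.

In a chordless cycle of length $2k$, each vertex has $k-2$ non-neighbors on the other side. So $k\le\Delta+2$, and we can carry out each reversal by Lemma 6, stopping if we reach a narrow table.

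Every table in the resulting sequence differs from $X$ only within $A$, one path of $\mathcal P$, and $O(\Delta)$ further edges. This difference belongs to a family of at most $\Lambda^{O(1)}$ edge sets that does not depend on $X$. Hence any given table occurs in at most $\Lambda^{O(1)}$ of the sequences.

Each sequence contains a narrow table or crosses $\partial S$. If $\nu$ is the number of narrow tables, Lemma 4 gives
$$|\partial S|+\nu\ge\Lambda^{-O(1)}|S|.$$
Irreducibility gives $|\partial S|\ge1$, so the left side is at most $(1+\nu)|\partial S|$. Lemma 5 now yields (2). ∎

Theorems 3 and 5 together give $\tau^*(n,\Delta)=2^{\Theta(\Delta n)}$ for all large $n$ and all $5\le\Delta\le n$.
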